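# The possible rate functions for the number of blocks in a conditional species sampling model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Ewens-Pitman model, the number of blocks $K_n$ obeys a large deviation principle whose rate function is unaffected by an initial sample. Favaro and Feng conjectured that all Gibbs-type models with the same index $\alpha\in(0,1)$ share this rate function. We determine how far these statements extend, at speed $n$ and for a fixed initial sample. Over all species sampling models whose frequencies sum to one, the rate functions of $K_n/n$ are exactly the lower envelopes of subfamilies of an explicit two-parameter family. This yields optimal bounds on any rate function in terms of its value at $1$. Conditioning never changes the rate function. It preserves the principle when the rate function vanishes only at $0$, and can destroy it otherwise. For Gibbs-type models with positive and finite $\alpha$-diversity we disprove the conjecture. The rate functions form a one-parameter family, some models have none, and the conjectured one occurs if and only if $\mathbb P[K_n=n]^{1/n}\to\alpha$.

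**Keywords:** Bayesian nonparametrics; exchangeable random partition; Gibbs-type sampling model; large deviations; occupancy scheme.

**AMS MSC:** Primary 60F10, Secondary 60G09.

## 1 Introduction

Let $\Delta$ be the set of sequences $p_1\ge p_2\ge\dots\ge0$ with sum one. By a *species sampling model* we mean a probability measure $\Pi$ on $\Delta$. One draws $p$ from $\Pi$, and then independent labels $X_1,X_2,\dots$ with distribution $p$. Ties among $X_1,\dots,X_n$ divide $\{1,\dots,n\}$ into $K_n$ blocks, with sizes $\mathbf N_n$ in order of appearance. Every exchangeable partition of $\mathbb N$ without singletons arises in this way. See Pitman [18].

In every such model $K_n/n\to0$. Throughout, a large deviation principle (LDP) for the proportion of blocks is understood on $[0,1]$, with speed equal to the sample size. For the Ewens-Pitman model with $\alpha\in(0,1)$ and $\theta>-\alpha$, Feng and Hoppe [10] proved the LDP with rate function

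$$I^\alpha(x)=\sup_{\lambda\ge0}\big\{\lambda x+\log\big(1-(1-e^{-\lambda})^{1/\alpha}\big)\big\}.\tag{1.1}$$

Favaro and Feng [6] considered the number $T_m^{(n)}$ of distinct values among $X_{n+1},\dots,X_{n+m}$. They showed that, given $(K_n,\mathbf N_n)$, the sequence $T_m^{(n)}/m$ satisfies the LDP as $m\to\infty$, again with rate function $I^\alpha$.

They closed with a conjecture on the Gibbs-type models of Gnedin and Pitman [12]. In these models a partition of $\{1,\dots,n\}$ with block sizes $n_1,\dots,n_k$ has probability

$$V_{n,k}\prod_{i=1}^k\frac{\Gamma(n_i-\alpha)}{\Gamma(1-\alpha)}.\tag{1.2}$$

The conjecture is that, for $\alpha\in(0,1)$ and any admissible weights $V_{n,k}$, both the unconditional and the conditional LDP hold with rate function $I^\alpha$.

Later work has refined the results for the Ewens-Pitman model. Favaro and Feng [7] treated blocks of a given size, Favaro et al. [8] moderate deviations, Bercu and Favaro [1] concentration, and Peng and Zhou [16] exact asymptotics. Favaro et al. [9] obtained LDPs for hierarchical versions. To our knowledge the conjecture has remained open, and the class of possible rate functions has not been described.

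In this paper we describe that class. For $y,\lambda,\rho\ge0$ and $s\in(0,1]$, put

$$L(y,\lambda)=\log\big(1+(e^\lambda-1)(1-e^{-y})\big),\qquad \psi_\rho(\lambda)=\sup_{y>0}\frac{L(y,\lambda)-\rho}{y},$$

$$H_{s,\rho}(x)=\sup_{\lambda\ge0}\big\{\lambda x-\log(1+s\psi_\rho(\lambda))\big\}.\tag{1.3}$$

The function $H_{s,\rho}$ corresponds to a population in which one species has frequency $1-s$ and $N$ others are equally likely, where $N$ has an exponential tail of rate $\rho$. For $A\subset\Theta=(0,1]\times[0,\infty)$, put

$$H_A(0)=0,\qquad H_A(x)=\inf_{(s,\rho)\in A}H_{s,\rho}(x)\quad(0<x\le1),\tag{1.4}$$

with $\inf\emptyset=\infty$. Theorem 3.1 states that the rate functions of $K_n/n$, over all species sampling models, are exactly the functions $H_A$. As a consequence, every rate function with $q=e^{-I(1)}>0$ satisfies

$$H_{q,0}\le I\le H_{1,\,q-1-\log q},\tag{1.5}$$

and both bounds are attained.

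Theorem 3.3 concerns a fixed initial sample in an arbitrary model. A conditional LDP implies the unconditional one, with the same rate function. The converse holds if the rate function is positive on $(0,1]$, and it can fail otherwise.

Theorem 3.5 settles the conjecture. It covers Gibbs-type models with $\alpha\in(0,1)$ whose $\alpha$-diversity $S=\lim K_n/n^\alpha$ lies in $(0,\infty)$, a condition which only excludes the two trivial partitions as mixture components. Their rate functions form a one-parameter family indexed by the tail of $S$. The conjectured conclusion holds exactly when $V_{n,n}^{1/n}\to\alpha$.

The main new tool is Lemma 2.2. It compares any $p$ with a single population of equally likely species, simultaneously at all sample sizes. The idea of reducing a measure to one atom comes from the theory of Chebyshev systems in Karlin and Studden [13]. We also use Poissonization, for which see Gnedin et al. [11], and arguments familiar from large deviations for mixtures, as in Dinwoodie and Zabell [4] and Biggins [2]. Large deviations for a nonrandom number of equally likely species were studied by Dupuis et al. [5].

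Section 2 contains the estimates for fixed $p$ and the comparison lemma. Section 3 proves the three theorems. Section 4 gives examples and remaining questions.

## 2 Preliminaries

Write $\mathbb P_p$ and $\mathbb E_p$ for sampling from a fixed $p$, and identify $p$ with the measure $\sum_{p_i>0}\delta_{p_i}$. For a measure $\mu$ on $(0,\infty)$ with $\int y\,\mu(dy)\le1$, define

$$\Phi_\mu(\tau,\lambda)=\int L(\tau y,\lambda)\,\mu(dy),$$

$$\mathcal J_\mu(n,k)=\sup_{\tau>0,\,\lambda\ge0}\Big\{k\lambda+n\log\frac\tau n+n-\tau-\Phi_\mu(\tau,\lambda)\Big\}.\tag{2.1}$$

The function $L$ is nondecreasing and concave in $y$, with $0\le L\le\lambda$ and $\partial_yL\le e^\lambda-1$. Since

$$y+L(y,\lambda)=\log\Big(1+e^\lambda\sum_{i\ge1}\frac{y^i}{i!}\Big),$$

the expression in braces in (2.1) is concave in $(\log\tau,\lambda)$.

For $\mu=N\delta_{s/N}$, with $N>0$ real, we have $\mathcal J_\mu(n,xn)=nJ_{s,N/n}(x)$, where

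$$J_{s,t}(x)=\sup_{v>0,\,\lambda\ge0}\{\lambda x+\log v+1-v-tL(sv/t,\lambda)\}.\tag{2.2}$$

We extend $tL(sv/t,\lambda)$ continuously to $(s,t)\in[0,1]\times[0,\infty]$, with value $0$ at $t=0$ and $(e^\lambda-1)sv$ at $t=\infty$. Then $J_{s,t}(x)$ is lower semicontinuous in $(s,t)$ and nonincreasing in both variables. For $x>0$ it is infinite if $s=0$ or $t=0$.

We first show that $\mathcal J_p$ governs the upper tail of $K_n$, uniformly in $p$.

**Lemma 2.1.** *Let $p\in\Delta$.*

*i) $\mathbb P_p[K_n\ge k]\le e\sqrt n\,\exp\{-\mathcal J_p(n,k)\}$.*

*ii) If $\mathcal J_p(n,k')<\infty$ for some $k'>k$, then the supremum defining $\mathcal J_p(n,k)$ is attained at a unique point $(\tau,\lambda)$, and $\lambda\le\mathcal J_p(n,k')/(k'-k)$.*

*iii) For $x,\delta>0$ and $n\ge64/\delta^2$,*

$$\mathbb P_p[K_n\ge xn]\ge\frac12\exp\Big\{-\Big(1+\frac8{\delta\sqrt n}\Big)\mathcal J_p(n,(x+\delta)n)\Big\}.$$

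*Proof.* Let $Y$ be an independent Poisson variable with mean $n$. The species counts in a sample of size $Y$ are independent Poisson variables, so

$$\mathbb E_p[(\tau/n)^Ye^{\lambda K_Y}]=\exp\{\tau-n+\Phi_p(\tau,\lambda)\}.\tag{2.3}$$

Restricting to $\{Y=n,K_n\ge k\}$ and using $\mathbb P[Y=n]\ge1/(e\sqrt n)$ gives i).

The expression in (2.1) vanishes at $(n,0)$ and is at most $\mathcal J_p(n,k')-(k'-k)\lambda$. Where it is nonnegative, $\lambda$ therefore obeys the stated bound, and $\Phi_p\ge0$ confines $\tau$ to a compact subset of $(0,\infty)$. So a maximizer exists. The support of $(Y,K_Y)$ is not contained in a line, so (2.3) gives strict concavity and hence uniqueness.

For iii), assume that $\mathcal J_p(n,(x+\delta)n)<\infty$. Let $(\tau,\lambda)$ be the maximizer for $k=(x+\delta/2)n$, and let $\mathbb Q$ have density proportional to $(\tau/n)^Ye^{\lambda K_Y}$. The first-order conditions are

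$$\mathbb E_{\mathbb Q}Y=\tau(1+\partial_\tau\Phi_p)=n,\qquad \mathbb E_{\mathbb Q}K_Y\ge k,$$

with equality in the second if $\lambda>0$. The first implies $|\log(\tau/n)|\le\lambda$. Also $\operatorname{Var}_{\mathbb Q}Y=n+\tau^2\partial_\tau^2\Phi_p\le n$. Under $\mathbb Q$ the variable $K_Y\le Y$ is still a sum of independent indicators, so $\operatorname{Var}_{\mathbb Q}K_Y\le n$.

Hence, with $\mathbb Q$-probability at least $1/2$, both variables are within $2\sqrt n$ of their $\mathbb Q$-means. On this event

$$K_n\ge k-4\sqrt n\ge xn,\qquad \log\frac{d\mathbb Q}{d\mathbb P_p}\le\mathcal J_p(n,k)+4\lambda\sqrt n.$$

The bound on $\lambda$ in ii) and the monotonicity of $\mathcal J_p(n,\cdot)$ finish the proof. □

**Lemma 2.2.** *Let $p\in\Delta$, $\tau_0>0$ and $\lambda_0\ge0$. There are $N>0$ and $s\in(0,1]$ such that, with $\mu=N\delta_{s/N}$, the function $\Phi_\mu-\Phi_p$ has zero gradient at $(\tau_0,\lambda_0)$ and attains there its maximum over $[0,\infty)^2$.*

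*Proof.* Put $\kappa=1-e^{-\lambda_0}$ and

$$\pi(y)=\partial_\lambda L(y,\lambda_0)=\frac{e^y-1}{e^y-\kappa},\qquad b(y)=\frac y{e^y-1}.$$

Then $b$ is a decreasing bijection from $(0,\infty)$ to $(0,1)$, and $y\,\partial_yL(y,\lambda_0)=\kappa b(y)\pi(y)$. With $y_i=\tau_0p_i$ for $p_i>0$, define $y_*$, $N$ and $s$ by

$$N\pi(y_*)=\sum_i\pi(y_i),\qquad N\pi(y_*)b(y_*)=\sum_i\pi(y_i)b(y_i),\qquad s=\frac{Ny_*}{\tau_0}.\tag{2.4}$$

The gradients of $\Phi_\mu$ and $\Phi_p$ then agree at $(\tau_0,\lambda_0)$.

Let $u=\partial_yL(y,\lambda_0)=\kappa/(e^y-\kappa)$ and $v=1+u$. We claim that, for smooth $h$ on $[0,\infty)$ with $h(0)=0$,

$$\mathcal Dh:=h'''+(u+2v)h''+vh'\ge0\quad\Longrightarrow\quad Nh(y_*)\le\sum_ih(y_i).\tag{2.5}$$

To see this, put $G=(e^y-\kappa)h$. Then $G'''-G''=(e^y-\kappa)\mathcal Dh$, so $G'-G''$ is nonincreasing. Since $h/\pi=G/(e^y-1)$ and $G(0)=0$,

$$\frac{(h/\pi)'(y)}{b'(y)}=\frac{G(y)-(1-e^{-y})G'(y)}{y-(1-e^{-y})}=\frac{\int_0^y(1-e^{-w})(G'-G'')(w)\,dw}{\int_0^y(1-e^{-w})\,dw}.$$

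This average is nonincreasing in $y$, and hence nondecreasing in $b$. So $h/\pi$ is a convex function of $b$. Jensen's inequality, with weights proportional to $\pi(y_i)$, proves (2.5).

For $h(y)=y$ we have $\mathcal Dh=v>0$, and (2.5) gives $s\le1$.

Now fix $(\tau,\lambda)$, let $a=\tau/\tau_0$, and take $h(y)=L(ay,\lambda)-L(y,\lambda_0)$. Put $\bar u=\frac{d}{dy}L(ay,\lambda)\ge0$ and $\bar v=a+\bar u$. Then $u'=v'=-uv$ and $\bar u'=\bar v'=-\bar u\bar v$, so

$$h'=\bar u-u,\qquad h''=uv-\bar u\bar v,\qquad h'''=\bar u\bar v(\bar u+\bar v)-uv(u+v).$$

Write $\xi=\bar u-u$ and $\eta=\bar v-v$. Using $v-u=1$, we get

$$\mathcal Dh=\bar u(v+\eta)(\xi+\eta-v)+uv^2+v(v-u)\xi=\bar u\eta^2+\bar u\xi\eta+v\xi^2.$$

If $\bar u\le v$, this is at least $\bar u(\eta^2+\xi\eta+\xi^2)\ge0$. If $\bar u>v$, then $\xi$ and $\eta$ are positive, and again $\mathcal Dh\ge0$. Thus (2.5) applies and gives

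$$\Phi_\mu(\tau,\lambda)-\Phi_\mu(\tau_0,\lambda_0)\le\Phi_p(\tau,\lambda)-\Phi_p(\tau_0,\lambda_0).\qquad\square$$

**Proposition 2.3.** *Fix $n$ and $x\in(0,1)$. For each $p$ with $\mathbb P_p[K_n>xn]>0$ there are $d\ge0$, $s\in(0,1]$ and $N>0$, measurable in $p$, such that*

$$\mathcal J_p(m,x'm)\le d+mJ_{s,N/m}(x')\qquad\text{for all }m\ge1,\ x'\ge0,$$

*with equality at $(m,x')=(n,x)$.*

*Proof.* By Lemma 2.1 i) and ii), the supremum defining $\mathcal J_p(n,xn)$ has a unique maximizer $(\tau_0,\lambda_0)$. Apply Lemma 2.2 at this point and let $d=\max(\Phi_\mu-\Phi_p)$. Taking $\tau=0$ shows that $d\ge0$, and the inequality follows from $-\Phi_p\le d-\Phi_\mu$.

Since the gradients agree, $(\tau_0,\lambda_0)$ also satisfies the first-order conditions of the concave problem defining $\mathcal J_\mu(n,xn)$. This gives the equality. Measurability follows from the uniqueness of the maximizer and (2.4). □

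We next collect the properties of the functions (1.3) and (1.4). Let

$$c(\rho)=\sup_{w>0}\frac{\log(1+w)-\rho}{w},$$

which is the root in $(0,1]$ of $c-1-\log c=\rho$.

**Lemma 2.4.** *Let $(s,\rho)\in\Theta$.*

*i) On $[0,1]$ the function $H_{s,\rho}$ is continuous, convex and nondecreasing, with $H_{s,\rho}(0)=0$ and $H_{s,\rho}(1)=-\log(sc(\rho))$. It depends continuously on $(s,\rho)$ in the uniform norm.*

*ii) $H_{s,0}(x)=J_{s,\infty}(x)$ equals $0$ for $x\le s$, and $x\log\frac xs+(1-x)\log\frac{1-x}{1-s}$ for $x>s$. Moreover, $H_{s,\rho}(x)\ge\max\{\rho x,H_{s,0}(x)\}$.*

*iii) For $x\in(0,1)$, $H_{s,\rho}(x)=\inf_{0<t<\infty}\{\rho t+J_{s,t}(x)\}$.*

*iv) Let $A\ne\emptyset$ have closure $\bar A$ in $\Theta$. Then $H_A=H_{\bar A}$ is finite and continuous, and $H_A(x)/x$ is nondecreasing. For $x>0$ the infimum over $\bar A$ is attained. If $x>0$ and $H_A(x)=0$, then $(s,0)\in\bar A$ for some $s\ge x$, and so $H_A\le H_{x,0}$.*

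*Proof.* Let $z=e^\lambda$. We have $\psi_0=z-1$, and $L\le\log(1+zy)\le y+L$ gives

$$zc(\rho)\le1+\psi_\rho(\lambda)\le\min\{z,\,1+zc(\rho)\}.\tag{2.6}$$

This gives the value at $1$. A finite, convex, lower semicontinuous function on $[0,1]$ is continuous.

The functions $\rho\mapsto(1+\psi_\rho(\lambda))/z$ are convex and nonincreasing. By (2.6), they vary by at most $1-c(\varepsilon)$ on any interval of length $\varepsilon$. Thus the functions $(s,\rho)\mapsto(1+s\psi_\rho(\lambda))/z$ are equicontinuous and bounded below by $sc(\rho)$. This proves i).

Part ii) follows by direct calculation, from $\psi_\rho\le\psi_0$, and from $\psi_\rho(\lambda)=0$ for $\lambda\le\rho$.

For iii), note that $tL(sv/t,\lambda)-\rho t\le sv\psi_\rho(\lambda)$. Taking $v=1/(1+s\psi_\rho(\lambda))$ in (2.2) gives $\rho t+J_{s,t}\ge H_{s,\rho}$.

For the reverse inequality, first let $\rho>0$. When $\lambda>\rho$, the supremum defining $\psi=\psi_\rho(\lambda)$ is attained at the unique solution $y$ of $L-y\partial_yL=\rho$. This solution is smooth in $(\lambda,\rho)$, and

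$$\psi=\partial_yL,\qquad\partial_\lambda\psi=\partial_\lambda L/y,\qquad\partial_\rho\psi=-1/y.\tag{2.7}$$

As $\lambda\downarrow\rho$, the inequality $L(y,\lambda)>\rho$ forces $y\to\infty$, so $\psi\le(\lambda-\rho)/y=o(\lambda-\rho)$. Together with (2.6), this shows that the supremum in (1.3) is attained at some $\lambda>\rho$.

For this $\lambda$, set $v=1/(1+s\psi)$ and $t=sv/y$. By (2.7), $(v,\lambda)$ is a critical point in (2.2), and hence a maximizer. Its value gives $\rho t+J_{s,t}(x)=H_{s,\rho}(x)$. The case $\rho=0$ follows by letting $\rho\downarrow0$.

For iv), parts i) and ii) show that $\{(s,\rho):H_{s,\rho}(x_0)\le C\}$ is compact for every $x_0>0$ and $C<\infty$. On $[x_0,1]$ the infimum over $\bar A$ can therefore be restricted to a compact, equicontinuous family. This gives attainment and continuity on $(0,1]$. The remaining assertions follow from i) and ii). □

Finally, $\mathbb E_pK_m/m=m^{-1}\sum_i(1-(1-p_i)^m)$ decreases to zero. Hence, for $y\in(0,1)$,

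$$M_y(p)=\min\{m\ge1:\mathbb E_pK_m\le ym\}$$

is finite. The bounded differences inequality of McDiarmid [15] gives

$$\mathbb P_p[|K_m-\mathbb E_pK_m|\ge\varepsilon m]\le2e^{-2\varepsilon^2m}.\tag{2.8}$$

**Lemma 2.5.** *If $K_n/n$ satisfies the LDP with rate function $I$, and $\limsup_m m^{-1}\log\Pi(M_y=m)=0$, then $I(y)=0$.*

*Proof.* On $\{M_y=m\}$ we have $y(m-1)\le\mathbb E_pK_m\le ym$. By (2.8), $\mathbb P[|K_m/m-y|\le\varepsilon]\ge\Pi(M_y=m)/2$ for large $m$. Apply the LDP upper bound and let $\varepsilon\downarrow0$. □

## 3 Rate functions for the conditional number of blocks

We begin with the classification. It applies to conditional laws as well, because the law of $T_m^{(n)}$ given $(K_n,\mathbf N_n)$ is the law of $K_m$ under the posterior distribution of $p$.

**Theorem 3.1.** *A function $I$ is the rate function of $K_n/n$ in some species sampling model if and only if $I=H_A$ for some $A\subset\Theta$. The model can be chosen to have infinitely many species almost surely.*

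*Proof.* Suppose that the LDP holds with rate function $I$. Then $I(0)=0$. The function $I^+(x)=\min_{[x,1]}I$ is nondecreasing and left-continuous. Let

$$A=\{(s,\rho)\in\Theta:H_{s,\rho}\ge I^+\text{ on }[0,1]\},$$

which is closed in $\Theta$. We first show that

$$H_A(x)\le\inf_{(x,1]}I\qquad(0<x<1).\tag{3.1}$$

Fix $x$ for which the right side is finite. With $(d,s,N)$ from Proposition 2.3, define subprobability measures on the compact space $[0,1]\times[0,\infty]$ by

$$Q_n(U)=\int e^{-d}\,\mathbf 1\{(s,N/n)\in U\}\,\Pi(dp),$$

where the integral is over those $p$ with $\mathbb P_p[K_n>xn]>0$. Lemma 2.1 i) and the equality in Proposition 2.3 give

$$\mathbb P[K_n>xn]\le e\sqrt n\int e^{-nJ_{s,t}(x)}\,Q_n(ds,dt).$$

Let $\gamma(s,t)=-\inf_U\limsup_n n^{-1}\log Q_n(U)$, where $U$ runs over the neighbourhoods of $(s,t)$. Both $\gamma$ and $J$ are nonnegative and lower semicontinuous. By a finite covering, the last integral decays at exponential rate at least $\min(\gamma+J)$. The LDP lower bound therefore provides a point $(s,t)$ such that, with $\gamma=\gamma(s,t)$,

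$$\gamma+J_{s,t}(x)\le\inf_{(x,1]}I.\tag{3.2}$$

In particular $s>0$ and $t>0$.

We now use the same populations at a different sample size. Fix $s_1\in(0,s)$ and $t_1\in(0,t)$, and let $U=(s_1,1]\times(t_1,\infty]$. Along a subsequence, $Q_n(U)\ge e^{-n\gamma-o(n)}$. Fix also $u>0$ and $0<x'<x'+\delta<1$, and put $m=\lfloor t_1n/u\rfloor$. Every $p$ contributing to $Q_n(U)$ has $N/m\ge u$, so

$$\mathcal J_p(m,(x'+\delta)m)\le d+mJ_{s_1,u}(x'+\delta).$$

By Lemma 2.1 iii) and Jensen's inequality, for large $n$,

$$\mathbb P[K_m\ge x'm]\ge\frac12\Big(Q_n(U)\,e^{-mJ_{s_1,u}(x'+\delta)}\Big)^{1+8/(\delta\sqrt m)}.$$

The LDP upper bound yields

$$I^+(x')\le\frac{\gamma}{t_1}u+J_{s_1,u}(x'+\delta).$$

Take the infimum over $u$ and let $\delta\downarrow0$. By Lemma 2.4, $I^+\le H_{s_1,\gamma/t_1}$ on $(0,1)$, and also at $1$ by left-continuity. Since $A$ is closed, $(s,\gamma/t)\in A$, where $\gamma/\infty=0$. Lemma 2.4 ii) and iii) give $H_{s,\gamma/t}(x)\le\gamma+J_{s,t}(x)$, so (3.2) proves (3.1).

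If $A$ is empty, (3.1) gives $I=H_\emptyset$. Otherwise $H_A$ is continuous, and (3.1) together with $H_A\ge I^+$ gives $I^+=H_A$. It remains to show that $I=I^+$.

If $H_A(x)>0$, then $H_A$ is strictly increasing on $[x,1]$. The minimum defining $I^+(x)$ must therefore be attained at $x$.

Now let $x^*$ be the largest zero of $H_A$, and suppose that $0<y<x'<x^*$. Then $\mathbb P[K_n>x'n]=e^{-o(n)}$, and (2.8) implies $\Pi(M_y>n)=e^{-o(n)}$. As $M_y$ is finite, $\Pi(M_y=m)$ cannot decay exponentially. Lemma 2.5 gives $I(y)=0$, and lower semicontinuity gives $I(x^*)=0$. Thus $I=H_A$.

Conversely, let $A\ne\emptyset$, and let $(s_i,\rho_i)_{i\ge1}$ be a dense sequence in $A$. Choose a pair of positive integers $(i,N)$ with probability proportional to $2^{-i}N^{-2}e^{-\rho_iN}$. Let $p$ consist of $N$ frequencies $s_i/N$ and one frequency $1-s_i$. Since $0\le L\le\lambda$,

$$nJ_{s_i,N/n}(x-1/n)\le\mathcal J_p(n,xn)\le nJ_{s_i,N/n}(x).$$

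Summing the bound of Lemma 2.1 i) and using Lemma 2.4 iii), we get

$$\mathbb P[K_n\ge xn]\le C\sqrt n\,e^{-nH_A(x-1/n)}\qquad(1/n<x\le1).$$

This gives the LDP upper bound, since $H_A$ is continuous and nondecreasing. Next apply Lemma 2.1 iii) to the single term $(i,\lceil tn\rceil)$, optimize over $i$ and $t$, and let $\delta\downarrow0$. The result is

$$\liminf_n n^{-1}\log\mathbb P[K_n\ge xn]\ge-H_A(x)\qquad(0<x<1).$$

If $H_A(x)>0$, then $H_A(x-\varepsilon)<H_A(x)$, and subtracting the two tails gives the LDP lower bound at $x$. At $x=0$ it follows from $K_n/n\to0$.

If $x>0$ and $H_A(x)=0$, take $(s,0)\in\bar A$ with $s\ge x$, and choose $t$ so that $t(1-e^{-s/t})$ is close to $x$. Given $(i,\lceil tn\rceil)$, the ratio $K_n/n$ tends in probability to $t(1-e^{-s_i/t})$, by (2.8). This choice has probability $e^{-n\rho_it+o(n)}$. Taking $(s_i,\rho_i)$ arbitrarily close to $(s,0)$ gives the lower bound at $x$. So the LDP holds with rate function $H_A$. For $A=\emptyset$, take a single species.

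To obtain infinitely many species, split one species in proportions $2^{-1},2^{-2},\dots$. If more than $2\varepsilon n+1$ of the pieces are observed, then at least $\varepsilon n$ observations fall in pieces of index greater than $\lceil\varepsilon n\rceil$. This has probability at most $2^{n-\varepsilon^2n^2}$. The two versions of $K_n/n$ are therefore exponentially equivalent, and they satisfy the same LDP by Theorem 4.2.13 in Dembo and Zeitouni [3]. □

**Corollary 3.2.** *Suppose that $K_n/n$ satisfies the LDP with rate function $I$, and let $q=e^{-I(1)}$. Then $\mathbb P[K_n=n]^{1/n}\to q$. If $q=0$, then $I=\infty$ on $(0,1]$. If $q>0$, then (1.5) holds, and each of its two bounds is the rate function of a model with the same $q$.*

*Proof.* The LDP upper bound gives $\limsup\mathbb P[K_n=n]^{1/n}\le q$. By exchangeability,

$$\mathbb P[K_m\ge n]\le\binom mn\mathbb P[K_n=n].$$

Take $m=\lceil(1+\varepsilon)n\rceil$, apply the LDP lower bound, and let $\varepsilon\downarrow0$. This gives the limit. By Theorem 3.1 we may write $I=H_A$ with $A$ closed, and $q=0$ exactly when $A$ is empty.

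Let $\rho(c)=c-1-\log c$. We claim that $\psi_{\rho(c)}(\lambda)/c$ is nondecreasing in $c\in(0,1]$. It is continuous, and it vanishes when $\rho(c)\ge\lambda$. When $0<\rho(c)<\lambda$, (2.7) gives

$$\frac{d\log\psi}{d\log c}=\frac{1-c}{w},\qquad w=y\,\partial_yL(y,\lambda).$$

The inequality $ye^{-y}\le1-e^{-y}$ implies $w\le1-e^{-L}$. Hence $\rho(c)=L-w\ge\rho(1-w)$, so $w\le1-c$. This proves the claim.

The claim gives $\psi_{\rho(sc)}\le s\psi_{\rho(c)}\le sc\,\psi_0$, and therefore

$$H_{sc,0}\le H_{s,\rho(c)}\le H_{1,\rho(sc)}.$$

By Lemma 2.4, every $(s,\rho(c))\in A$ has $sc\le q$, and at least one has $sc=q$. This proves (1.5). Both bounds equal $-\log q$ at $1$, and both are rate functions by Theorem 3.1. □

We now compare a model with its posterior.

**Theorem 3.3.** *Fix a species sampling model and an event $\{K_n=j,\mathbf N_n=\mathbf n\}$ of positive probability.*

*i) If $T_m^{(n)}/m$ satisfies the LDP given this event, then $K_m/m$ satisfies the LDP with the same rate function.*

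*ii) If $K_m/m$ satisfies the LDP with a rate function that is positive on $(0,1]$, then $T_m^{(n)}/m$ satisfies the same LDP given this event.*

*The positivity assumption in ii) cannot be dropped.*

*Proof.* Let $\ell(p)$ be the $\mathbb P_p$-probability of the event, so that $p_j^n\le\ell(p)\le1$. Let $\Pi'=\ell\,\Pi/Z$ be the posterior, and let $\mathbb P'$ denote sampling from the model $\Pi'$. With $B_m=\{p_j<m^{-2}\}$, every $F\subset[0,1]$ satisfies

$$Z\,\mathbb P'[K_m/m\in F]\le\mathbb P[K_m/m\in F]\le m^{2n}\,\mathbb P'[K_m/m\in F]+\mathbb P[K_m/m\in F,\ p\in B_m].\tag{3.3}$$

Put $\sigma(p)=\sum_{i\ge j}p_i$. Let $s^*$ be the supremum of those $s\in(0,1)$ for which

$$\limsup_m m^{-1}\log\Pi(B_m\cap\{\sigma>s\})>-\infty,$$

with $s^*=0$ if there are none. Given $p$, the variable $K_m$ is at most $j$ plus a binomial variable with parameters $(m,\sigma)$. Chernoff's bound gives

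$$\limsup_m m^{-1}\log\mathbb P[K_m\ge xm,\ p\in B_m]\le-H_{s^*,0}(x)\qquad(0<x\le1),\tag{3.4}$$

where $H_{0,0}(x)=\infty$.

Suppose that $0<y<s<s^*$. Since $\mathbb E_pK_l\ge l\sigma(1-lp_j)$ for every $l$, on $\{\sigma>s\}$ we have

$$M_y\,p_j\ge\eta:=1-y/s.$$

Thus $\Pi(M_y>\eta m^2,\sigma>s)\ge e^{-Cm}$ for some $C$ and infinitely many $m$. It follows that $\Pi(M_y=l,\sigma>s)$ does not decay exponentially in $l$. On this event $\ell(p)\ge(\eta/l)^n$, so the same holds for $\Pi'$. By Lemma 2.5, if either model satisfies an LDP, then its rate function vanishes on $[0,s^*]$.

In i), let $I$ be the rate function under $\mathbb P'$. By Theorem 3.1 and Lemma 2.4 iv), $I$ is nondecreasing and $I\le H_{s^*,0}$. Then (3.3) and (3.4) give the upper bound under $\mathbb P$, and the first inequality of (3.3) gives the lower bound.

In ii), positivity forces $s^*=0$. By (3.4), the last term of (3.3) is then superexponentially small whenever $F$ is bounded away from $0$. So both bounds pass from $\mathbb P$ to $\mathbb P'$, the lower bound at $0$ being automatic.

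For the last assertion, let $a_1=2$ and $a_{i+1}=2^{a_i^3}$. Choose $i$ with probability $2^{-i}$ and, independently, $s$ uniformly in $(0,1)$. Take $a_i$ species of frequency $s/a_i$ and one of frequency $1-s$. The least $i$ with $a_i\ge m^2$ has probability $e^{-o(m)}$. Given this $i$, we have $K_m/m-s\to0$ in probability. Hence the LDP holds with $I\equiv0$.

Now condition on $\mathbf N_4=(2,2)$. One of the two observed species has frequency $s/a_i$, so $\ell(p)\le6/a_i$. Along $m=a_i^2$,

$$\mathbb P'[K_m>\sqrt m+1]\le\frac6{Za_{i+1}}=\frac6Z\,2^{-m^{3/2}}.$$

A conditional LDP with rate function $0$ is therefore impossible, and i) excludes every other rate function. □

We turn to the Gibbs-type models (1.2) with $\alpha\in(0,1)$ and $S\in(0,\infty)$ almost surely. Let $f_\alpha$ be the density with Laplace transform $e^{-\lambda^\alpha}$. By Gnedin and Pitman [12] and Section 5 of Pitman [17], these are species sampling models, the law of $S$ on $(0,\infty)$ can be chosen arbitrarily, and the weights given $S$ are

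$$V_{n,k}(S)=\frac{(\alpha S)^k}{\Gamma(n-k\alpha)}\int_0^1w^{n-k\alpha-1}\,\frac{f_\alpha((1-w)S^{-1/\alpha})}{f_\alpha(S^{-1/\alpha})}\,dw.\tag{3.5}$$

Let $\mathbb P^0$ denote the Ewens-Pitman model with $\theta=0$, whose weights are $V^0_{n,k}=\alpha^{k-1}\Gamma(k)/\Gamma(n)$. Set

$$\beta=\frac\alpha{1-\alpha},\qquad R=(1-\alpha)\alpha^\beta S^{1/(1-\alpha)},\qquad g(w)=(1-w)^{-\beta}-1.$$

Writing $W_{n,k}(R)=V_{n,k}(S)/V^0_{n,k}$, we have

$$\mathbb P[K_n=k\mid R]=W_{n,k}(R)\,\mathbb P^0[K_n=k].\tag{3.6}$$

For $r\in(0,\infty)$ and $x\in(0,1]$, define

$$F_r(x)=\min_{0<w<1}\{(1-\alpha)x\log(g(w)+r)-(1-\alpha x)\log w\},$$

$$I^{\alpha,r}(x)=I^\alpha(x)+F_r(x)-F_1(x).\tag{3.7}$$

Put $I^{\alpha,r}(0)=0$ and $I^{\alpha,\infty}=H_\emptyset$. Note that $F_1(x)=-\alpha x\log(\alpha x)-(1-\alpha x)\log(1-\alpha x)$. Finally, the relation

$$r=1+\frac{\alpha-q}{(1-\alpha)\,q^{1/(1-\alpha)}}\tag{3.8}$$

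defines a decreasing bijection $r\mapsto q(r)$ from $(0,\infty]$ to $[0,1)$, with $q(1)=\alpha$.

**Lemma 3.4.** *For $t>0$ and $x\in(0,1]$, let*

$$D(t,x)=\min_{0<w<1}\{tg(w)-(1-\alpha x)\log w\}-(1-\alpha)x\log\frac{et}{(1-\alpha)x}-F_1(x).$$

*i) $n^{-1}\log W_{n,k}(R)=-D(R/n,k/n)+o(1)$, uniformly for $(R/n,k/n)$ in compact subsets of $(0,\infty)\times(0,1]$.*

*ii) For every $\varepsilon>0$,*

$$\lim_{\delta\downarrow0}\limsup_n\frac1n\log\sup_{k\ge\varepsilon n,\ R\le\delta n}W_{n,k}(R)=-\infty.$$

*iii) For $r\in(0,\infty)$, $\min_t\{rt+D(t,x)\}=F_r(x)-F_1(x)$. For $x=1$ the minimizer $t_r$ is unique, and $I^{\alpha,r}(1)=-\log q(r)$.*

*Proof.* $W_{n,k}(R)$ is the integral in (3.5) multiplied by $\alpha S^k\Gamma(n)/(\Gamma(k)\Gamma(n-k\alpha))$. With $t=R/n$ and $x=k/n$, Stirling's formula shows that $n^{-1}$ times the logarithm of this factor is

$$F_1(x)+(1-\alpha)x\log\frac{et}{(1-\alpha)x}+o(1).$$

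As $u\downarrow0$, we have $f_\alpha(u)\sim C_\alpha u^{-1-\beta/2}\exp\{-(1-\alpha)\alpha^\beta u^{-\beta}\}$. See Section 2.5 of Zolotarev [19]. For $R\ge1$, the ratio of densities in (3.5) is therefore within constant factors of $(1-w)^{-1-\beta/2}e^{-Rg(w)}$. In particular, it lies between constant multiples of $e^{-Rg(w)}$ and $e^{-(R-1)g(w)}$. Laplace's method gives i).

Since $w^{n-k\alpha-1}\le w^{-\alpha}$ and $V_{1,1}(S)=1$,

$$W_{n,k}(R)\le\frac{\Gamma(1-\alpha)\,\Gamma(n)\,S^{k-1}}{\Gamma(k)\,\Gamma(n-k\alpha)}.$$

This bound is nondecreasing in $R$, and Stirling's formula at $R=\delta n$ gives ii).

For iii), minimize first over $t$ with $w$ fixed. The unique minimizer is $t=(1-\alpha)x/(g(w)+r)$, which gives the stated minimum. When $x=1$ it remains to minimize $(g(w)+r)/w$. By the strict convexity of $g$, the unique minimizer solves $wg'(w)-g(w)=r$. This is (3.8) with $q=1-w$. Therefore $F_r(1)=(1-\alpha)\log\beta-\log q(r)$. Since $I^\alpha(1)=-\log\alpha$, the last assertion follows. □

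**Theorem 3.5.** *Consider a Gibbs-type model with $\alpha\in(0,1)$ and $S\in(0,\infty)$ almost surely. For $r\in(0,\infty]$, the following are equivalent.*

*a) $-u^{-1}\log\mathbb P[R>u]\to r$ as $u\to\infty$.*

*b) $K_n/n$ satisfies the LDP with rate function $I^{\alpha,r}$.*

*c) For some, or equivalently every, fixed initial sample, $T_m^{(n)}/m$ satisfies the conditional LDP with rate function $I^{\alpha,r}$.*

*d) $V_{n,n}^{1/n}\to q(r)$.*

*The only other possible rate function, conditional or unconditional, is identically zero. All these rate functions are distinct, and all occur. In particular, the conclusion conjectured in [6] holds for the model if and only if $V_{n,n}^{1/n}\to\alpha$.*

*Proof.* Say that a random sequence has *local rate* $a$ at a point if the upper and lower exponential decay rates of the probability of a neighbourhood both tend to $a$ as the neighbourhood shrinks. On a compact metric space, the LDP is equivalent to the existence of local rates, which then form the rate function. See Theorems 4.1.11 and 4.1.18 in [3].

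Assume a). Then $R/n$ has local rate $rt$ at each $t\in(0,\infty]$. By (3.6), Lemma 3.4 i) and the LDP (1.1) under $\mathbb P^0$, the pair $(R/n,K_n/n)$ has local rate

$$rt+D(t,x)+I^\alpha(x)$$

at $(t,x)\in(0,\infty)\times(0,1]$. For $x>0$, its local rate is infinite at $t=0$ by Lemma 3.4 ii), and at $t=\infty$ by a). Since $[0,\infty]$ is compact, the local rate of $K_n/n$ at $x>0$ is the infimum over $t$, which is $I^{\alpha,r}(x)$. At $0$ it is zero. This proves b).

The law of $R$ is arbitrary, so each $I^{\alpha,r}$ occurs as a rate function and is therefore nonnegative. For $x>0$, $F_r(x)$ is strictly increasing in $r$. Hence the functions $I^{\alpha,r}$ are distinct and positive on $(0,1]$. Theorem 3.3 now shows that b) and c) are equivalent. Since $V_{n,n}=\mathbb P[K_n=n]$, Corollary 3.2 shows that b) implies d).

Assume d). The argument that follows is a Tauberian one of exponential type, in the spirit of Kasahara [14]. Put $\varphi(t)=D(t,1)-\log\alpha$. Then

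$$\mathbb P[K_n=n\mid R]=e^{-n\varphi(R/n)+o(n)},$$

locally uniformly in $R/n\in(0,\infty)$. For finite $r'\in(0,r]$ and $t'=t_{r'}$, Lemma 3.4 iii) gives

$$\mathbb P[nt'\le R<(n+1)t']\le V_{n,n}\,e^{n\varphi(t')+o(n)}\le e^{-nr't'+o(n)}.$$

Summing over $n$ and letting $r'\uparrow r$, we obtain

$$\limsup_{u\to\infty}u^{-1}\log\mathbb P[R>u]\le-r.\tag{3.9}$$

This proves a) if $r=\infty$.

Let $r<\infty$. By (3.9), Lemma 3.4 and a finite covering, every closed $C\subset[0,\infty]$ satisfies

$$\limsup_n n^{-1}\log\mathbb P[K_n=n,\ R/n\in C]\le-\min_{t\in C}\{rt+\varphi(t)\}.\tag{3.10}$$

Here $rt+\varphi(t)$ is extended continuously by $+\infty$ at $0$ and $\infty$. Its unique minimizer is $t_r$, with value $-\log q(r)$. So the event $\{|R/n-t_r|\ge\varepsilon\}$ contributes a vanishing fraction of $V_{n,n}$, and

$$\mathbb P[R>(t_r-\varepsilon)n]\ge q(r)^n\exp\Big\{n\min_{|t-t_r|\le\varepsilon}\varphi(t)-o(n)\Big\}.$$

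Letting $\varepsilon\downarrow0$ gives the lower bound matching (3.9). Thus d) implies a).

Finally, suppose that some conditional or unconditional LDP holds, with rate function $I$. By Theorem 3.3 i) and Corollary 3.2, $V_{n,n}^{1/n}$ converges to $q=e^{-I(1)}$. If $q<1$, then d) holds for some $r$. If $q=1$, then (1.5) gives $I\equiv0$. The last case does occur. Mix models with $r=1/i$ using weights $2^{-i}$, and note that $I^{\alpha,1/i}\le-\log q(1/i)\to0$. □

## 4 Discussion

Theorem 3.5 confirms the conjecture for the Gibbs-type priors most used in Bayesian nonparametrics. Suppose that the law of $S$ has density $h$ with respect to its law under $\mathbb P^0$, and that $\log h(u)=o(u^{1/(1-\alpha)})$ as $u\to\infty$. Then $r=1$. This covers the Ewens-Pitman model, where $h$ is a power. It also covers the normalized generalized gamma process, where $h(u)$ is proportional to $\exp(-bu^{-1/\alpha})$ for some $b>0$.

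A counterexample is obtained by taking the $\alpha$-diversity under $\mathbb P^0$ and multiplying it by a positive constant $a\ne1$. The resulting Gibbs-type model and $\mathbb P^0$ are mutually absolutely continuous, but $r=a^{-1/(1-\alpha)}$. The rate function therefore differs from $I^\alpha$ at every $x>0$. For $\alpha=1/2$, (3.8) gives $V_{n,n}^{1/n}\to a/(1+a)$.

The existence part of the conjecture also fails. Let $\mathbb P[R=2^i]$ be proportional to $e^{-2^i}$ for $i\ge1$. The limit in a) does not exist. Moreover, (3.9) holds with $r=1$, so (3.10) gives $\limsup V_{n,n}^{1/n}\le\alpha$, which excludes the zero rate function. This model satisfies no LDP, either unconditionally or given any fixed initial sample.

Several questions remain. Theorems 3.1 and 3.3 apply to Gibbs-type models with $\alpha\le0$ whose frequencies sum to one, but we have not identified the rate functions within those classes. Nor have we treated the speed $\log n$, which is natural for the Dirichlet process. Finally, it would be interesting to know whether Lemma 2.2 has an analogue for the number of blocks of a given size studied in [7].
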